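\documentclass[preprint,11pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\begin{frontmatter}
\title{Reliable Assessment of Sample Quality:\\ Lower and Upper A Posteriori Wasserstein Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stein discrepancies assess a sample using only the score of the target at the sample points. In dimension $d\ge2$, the best known bound on the Wasserstein error in terms of the classical Stein discrepancy $S$ has order $S\log(1/S)$. We ask whether these data determine the error up to a constant factor, and whether $S$ does so. The first answer is yes. For targets with a Lipschitz score and a log-Sobolev inequality, one convex program yields lower and upper bounds on $W_2$ whose ratio is independent of the dimension, the sample size and the error. For strongly log-concave targets with condition number $\kappa$ the ratio is below $2.6\kappa$, while the best ratio that any method can guarantee is exactly $\kappa$. A stochastic gradient method evaluates the bounds at polynomial cost. The second answer is no. For every smooth target and every $d\ge2$, some samples have $W_1$ error at least of order $S\log(1/S)/\log\log(1/S)$. For the Gaussian in the plane we prove a matching upper bound, so this rate is exact.
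\end{abstract}
\end{frontmatter}

\section{Introduction}

Approximate inference replaces a target distribution $P$ by a finite weighted sample $Q$, often produced by a biased or unconverged algorithm. The error cannot be measured directly, because expectations under $P$ are unavailable. What one usually has is the score $s=\nabla\log p$ at the sample points. An upper error bound computed from these values allows a sample to be accepted, a lower bound allows it to be rejected, and ranking two samples requires both. To our knowledge, no such pair of Wasserstein bounds with a bounded ratio has been available beyond dimension one.

\textbf{Literature review.}
Gorham and Mackey \cite{GM15} formulated this task and introduced the classical Stein discrepancy $S$. They also gave graph versions, computed by linear programming, which agree with $S$ up to factors depending on the dimension. For many univariate targets $W_1\le CS$. For multivariate strongly log-concave targets the first estimates were of H\"older type \cite{GM15,MG16}. Gorham, Duncan, Vollmer and Mackey \cite{GDVM} improved them to $W_1\le CS\log(1/S)$ for small $S$, for smooth targets with a rapidly coupling diffusion. They also proved reverse bounds such as $S\le CW_2$. A recent account is \cite{LMO}.

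The logarithm is related to an example of Rai\v{c} \cite{Raic}, in which the standard solution of the Gaussian Stein equation lacks the required smoothness. That example does not show that a loss occurs. For $d\ge2$ the Stein equation is one equation for $d$ unknown functions, so a different solution could be smoother. Kernel Stein discrepancies \cite{CSG,LLJ,GM17} have closed forms and can control weak convergence, but do not give linear Wasserstein bounds. The Stein-kernel bound on $W_2$ in \cite{LNP} is linear and dimension-free, but a finite sample with at least two distinct points has no Stein kernel.

\noindent\textbf{One-sided constants and signed residuals.}
Our approach comes from the work of Huseynov, Ahmadova and Bashirov \cite{HAB} on neural solvers for ordinary differential equations. They enclose an unknown error using a computable residual, with the upper one-sided Lipschitz constant of the vector field governing the upper bound and the lower one governing the lower bound. They also observe that the size of the residual may give no lower information, and they recover it by testing the signed residual against finitely many probes. We apply this scheme to the score field. We build an explicit surrogate density from the data and propagate its residual by the upper one-sided estimate. For the lower bound we use the lower one-sided constant and $n$ signed mass defects, one for each sample point.

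\noindent\textbf{Related constructions.}
The surrogate is one step of the Wasserstein forward--backward scheme \cite{Wib,SKL} started at $Q$. Its piecewise Gaussian form appears in \cite{LMSS}. Using the length of such a step as an error bound is classical for variational inequalities in $\R^d$ \cite{Pang}. Our counterexample for $S$ belongs to the family of Ornstein's non-inequality \cite{Orn}, its laminate and quantitative versions \cite{CFM,KW}, and the failure of endpoint regularity for the divergence equation \cite{McM,BB}. The matching upper bound adapts Uchiyama's device \cite{Uch} of adding, at each scale, an increment nearly orthogonal to the current value.

\noindent\textbf{Organization and contributions.}
We prove:
\begin{itemize}
\item dimension-free lower and upper bounds on $W_2(Q,P)$, both linear in one computable quantity (Theorems~\ref{thm:lower} and~\ref{thm:upper});
\item that the optimal ratio of upper to lower bound for strongly log-concave targets is the condition number, for every $W_q$ (Theorem~\ref{thm:ratio});
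\item a polynomial bound on the cost of evaluating the $W_2$ certificate (Theorem~\ref{thm:alg});
\item that $S$ can underestimate $W_1$ by a factor of order $\log(1/S)/\log\log(1/S)$ whenever $d\ge2$, and by no more for the planar Gaussian (Theorems~\ref{thm:loss} and~\ref{thm:plane}).
\end{itemize}
Section~\ref{sec:problem} states the problem, Section~\ref{sec:bounds} constructs the certificate, and Section~\ref{sec:stein} treats $S$. Section~\ref{sec:examples} gives examples and Section~\ref{sec:end} discusses limitations.

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_q$ for Lebesgue norms, and $W_q$ for the Wasserstein distance of order $q$. The constants $C,c>0$ may change from line to line.

\section{Problem Description}\label{sec:problem}

Let $P$ have a positive $C^1$ density $p$ on $\R^d$ and finite moments of all orders. We assume throughout that its score satisfies
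\begin{equation}\label{eq:osl}
-L|x-y|^2\le (s(x)-s(y))\cdot(x-y)\le -m|x-y|^2,\qquad x,y\in\R^d,
\end{equation}
where $L>0$ and $m\le L$. The constant $m$ may be negative. We will use that a continuous gradient field with one-sided constants in $[-b,b]$ is $b$-Lipschitz. This follows by mollification, since the Jacobian is symmetric.

Upper error bounds also need a stability constant $\alpha>0$. We assume one of the following:
\begin{itemize}
\item[(A)] $m>0$. Then we put $\alpha=m$ and $\kappa=L/m$.
\item[(B)] $P$ satisfies the log-Sobolev inequality
$\mathrm{KL}(\rho\,\|\,P)\le \frac1{2\alpha}\int|\nabla\log\rho-s|^2\rho$.
\end{itemize}
The sample is $Q=\sum_{i=1}^nw_i\delta_{x_i}$, with distinct points and positive weights summing to one. Nothing is assumed about how it was generated. The \emph{data} are the triples $(x_i,w_i,s_i)$ with $s_i=s(x_i)$.

A \emph{certificate} for $W_q$ is a pair $\underline E,\overline E$ of functions of the data and the constants such that
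\[
\underline E\le W_q(Q,P)\le\overline E
\]
for every admissible target consistent with the data. Its \emph{ratio} is the supremum of $\overline E/\underline E$ over all data. The classical Stein discrepancy is
\[
S(Q)=\sup_{g\in\mathcal G}\Big|\int(\dv g+s\cdot g)\,dQ\Big|,
\]
where $\mathcal G$ consists of the $C^1$ vector fields with $\|g\|_\infty,\|\nabla g\|_\infty,\Lip(\nabla g)\le1$. Integration by parts gives $S(P)=0$. Other choices of norm change $S$ by factors depending only on $d$.

\medskip
\noindent\textbf{Main Problem.}
For $d\ge2$, find a computable Wasserstein certificate with finite ratio, determine the best possible ratio, and decide whether the classical discrepancy satisfies $W_1\le CS$.

\section{A Posteriori Estimation of the Sampling Error: Lower and Upper Bounds}\label{sec:bounds}

\subsection{General case: dimension-free bounds}

Fix $\lambda>L$. For $a\in\R^n$ define
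\[
f_i(y)=s_i\cdot(y-x_i)-\frac\lambda2|y-x_i|^2,
\qquad
\rho_a(y)=\frac{1}{\Xi(a)}\exp\Big(\max_i\{a_i+f_i(y)\}\Big),
\]
where $\Xi(a)$ makes $\rho_a$ a probability density. Let $C_i(a)$ be the polyhedron on which index $i$ attains the maximum. The vectors $s_i+\lambda x_i$ are distinct by \eqref{eq:osl}, so these cells overlap only in null sets. Put
\[
w_i(a)=\int_{C_i(a)}\rho_a,
\qquad
D(a)^2=\sum_i\int_{C_i(a)}|y-x_i|^2\rho_a(y)\,dy .
\]

\begin{lemma}[Balancing the cell masses]\label{lem:balance}
The function $F(a)=\log\Xi(a)-w\cdot a$ is convex, has gradient $w(a)-w$, and attains its minimum.
\end{lemma}

\begin{proof}
Convexity follows from H\"older's inequality. The gradient formula follows by dominated convergence, because ties are null. Since $\int e^{f_i}\ge(2\pi/\lambda)^{d/2}$,
\begin{equation}\label{eq:coercive}
F(a)\ge\frac d2\log\frac{2\pi}\lambda+\sum_iw_i\big(\max_ja_j-a_i\big).
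\end{equation}
Adding a constant to all $a_i$ leaves $F$ unchanged, and \eqref{eq:coercive} shows that $F$ is coercive on $\{\max_ja_j=0\}$.
\end{proof}

Let $a^\star$ be any minimizer, so that $w(a^\star)=w$. Our error estimator is
\[
D:=D(a^\star).
\]
It depends only on the data and $\lambda$. For the analysis we also use the unknown vector $\beta$ with $\beta_i=\log p(x_i)-\log p(x_1)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Under \eqref{eq:osl}, every $a\in\R^n$ satisfies
\begin{equation}\label{eq:lower}
(\lambda-L)D(a)^2\le(\lambda-m)W_2(Q,P)^2+2\,(w(a)-w)\cdot(a-\beta).
\end{equation}
In particular,
\[
W_2(Q,P)\ge c_-D,\qquad c_-:=\sqrt{\frac{\lambda-L}{\lambda-m}} .
\]
\end{theorem}

\begin{proof}
Let $c_i(y)=\log p(y)-\log p(x_i)-f_i(y)$. Integrating \eqref{eq:osl} along the segment from $x_i$ to $y$ gives
\begin{equation}\label{eq:cost}
\frac{\lambda-L}2|y-x_i|^2\le c_i(y)\le\frac{\lambda-m}2|y-x_i|^2 .
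\end{equation}
The function $u(y)=\max_i\{a_i-\beta_i-c_i(y)\}$ has at most quadratic growth and differs from $\log(\rho_a/p)$ by a constant. Hence
\[
\int u\,(\rho_a-p)=\int(\rho_a-p)\log(\rho_a/p)\ge0 .
\]
Let $Y\sim\rho_a$ and let $I$ be the index of its cell. Let $(x_J,Z)$ be an optimal coupling of $Q$ and $P$. Then
\[
\E u(Y)=w(a)\cdot(a-\beta)-\E c_I(Y),
\qquad
\E u(Z)\ge w\cdot(a-\beta)-\E c_J(Z).
\]
Since $\E u(Y)\ge\E u(Z)$, we obtain
\[
\E c_I(Y)\le\E c_J(Z)+(w(a)-w)\cdot(a-\beta).
\]
Now apply \eqref{eq:cost} on both sides.
\end{proof}

\begin{remark}[Role of the signed defects]
The unknown density values enter \eqref{eq:lower} only through their pairing with $w(a)-w$. Balancing the masses removes them. Neither (A) nor (B) is used.
\end{remark}

The next lemma is the stationary form of the one-sided residual estimate used in \cite{HAB}. Bounds of this kind are known for diffusions \cite{HCKB}, and we include the short proof.

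\begin{lemma}[Propagation of the residual]\label{lem:residual}
Assume {\rm(A)}. Let $\rho$ be a positive density with Lipschitz score and finite moments, and put $\mathcal R=\nabla\log\rho-s$. Then, for $1\le q<\infty$,
\[
W_q(\rho,P)\le m^{-1}\|\mathcal R\|_{L^q(\rho)} .
\]
\end{lemma}

\begin{proof}
Run the stationary diffusions $dY=\nabla\log\rho(Y)\,dt+\sqrt2\,dB$ and $dZ=s(Z)\,dt+\sqrt2\,dB$ with the same Brownian motion. The difference $e=Z-Y$ satisfies $\dot e=s(Z)-s(Y)-\mathcal R(Y)$. By \eqref{eq:osl}, $\frac d{dt}|e|\le-m|e|+|\mathcal R(Y)|$ almost everywhere, so
\[
|e(t)|\le e^{-mt}|e(0)|+\int_0^te^{-m(t-\tau)}|\mathcal R(Y_\tau)|\,d\tau .
\]
Take $L^q$ norms, use Minkowski's inequality, and let $t\to\infty$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:osl} and either {\rm(A)} or {\rm(B)}. For $a\in\R^n$ let $Q_a=\sum_iw_i(a)\delta_{x_i}$. Then
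\[
W_2(Q_a,P)\le c_+D(a),\qquad c_+:=1+\frac{\lambda-m}\alpha .
\]
In particular, $W_2(Q,P)\le c_+D$.
\end{theorem}

\begin{proof}
In the interior of $C_i(a)$, the residual of $\rho_a$ is
\[
\mathcal R(y)=(s(x_i)+\lambda x_i)-(s(y)+\lambda y).
\]
The gradient field $s+\lambda\,\mathrm{id}$ is $(\lambda-m)$-Lipschitz. Therefore $\|\mathcal R\|_{L^2(\rho_a)}\le(\lambda-m)D(a)$. We claim that
\begin{equation}\label{eq:WI}
W_2(\rho_a,P)\le\alpha^{-1}\|\mathcal R\|_{L^2(\rho_a)} .
\end{equation}
Under (B), the Otto--Villani theorem \cite{OV} gives $W_2(\rho_a,P)^2\le\frac2\alpha\mathrm{KL}(\rho_a\|P)$, and the log-Sobolev inequality then gives \eqref{eq:WI}.

Under (A), write $\log\rho_a=v-\lambda|y|^2/2$, where $v$ is a maximum of finitely many affine functions. Mollifying $v$ and renormalizing gives densities to which Lemma~\ref{lem:residual} applies. The mollifications converge uniformly, and their gradients converge boundedly almost everywhere. Thus \eqref{eq:WI} follows by dominated convergence.

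Sending $C_i(a)$ to $x_i$ shows that $W_2(Q_a,\rho_a)\le D(a)$. The triangle inequality completes the proof.
\end{proof}

\begin{corollary}[Strongly log-concave targets]\label{cor:main}
Under {\rm(A)}, the choice $\lambda=3L/2$ gives, in every dimension and for every sample,
\[
\frac{D}{\sqrt3}\le W_2(Q,P)\le\frac{3\kappa}2\,D .
\]
\end{corollary}

\begin{proof}
Here $c_-^2\ge(\lambda-L)/\lambda=1/3$ and $c_+=\lambda/m$.
\end{proof}

\begin{remark}[Why a supremum over test functions cannot work]
Every Stein discrepancy defined by a fixed set of test functions, including every kernel Stein discrepancy, is convex in $Q$. For $d\ge3$ no convex functional $\Phi$ satisfies $c\,W_2(Q,P)\le\Phi(Q)\le CW_2(Q,P)$ on all samples. Indeed, take $W_2(Q,P)\le t$ and put $Q'=(1-t)Q+t\delta_0$. Convexity gives $\Phi(Q')\le C't$. Since $p$ is bounded near $0$, half of the mass $t$ must travel a distance of order $t^{1/d}$. Hence $W_2(Q',P)\ge c't^{1/2+1/d}$, a contradiction as $t\to0$.
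\end{remark}

\subsection{Strongly log-concave case: the optimal ratio}

\begin{theorem}[Exact value of the optimal ratio]\label{thm:ratio}
Let $0<m\le L$ and $1\le q<\infty$. If $P$ and $\hat P$ satisfy \eqref{eq:osl} and have the same scores at the sample points, then
\begin{equation}\label{eq:ratio}
\kappa^{-1}W_q(Q,\hat P)\le W_q(Q,P)\le\kappa\,W_q(Q,\hat P).
\end{equation}
In every dimension, the smallest ratio of a certificate for $W_q$ on this class is $\kappa$.
\end{theorem}

\begin{proof}
The difference $\hat s-s$ of the scores is a gradient field with one-sided constants $\pm(L-m)$, and it vanishes at every $x_i$. Hence $|\hat s(y)-s(y)|\le(L-m)\min_i|y-x_i|$, and
\[
\|\hat s-s\|_{L^q(\hat P)}\le(L-m)W_q(Q,\hat P).
\]
Lemma~\ref{lem:residual} gives $W_q(\hat P,P)\le(\kappa-1)W_q(Q,\hat P)$. The triangle inequality and symmetry prove \eqref{eq:ratio}. Consequently the infimum and supremum of $W_q(Q,\cdot)$ over the consistent targets form a certificate of ratio at most $\kappa$.

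Conversely, take $Q=\delta_0$. For $\gamma\in\{m,L\}$, the Gaussian $\mathcal N(v/\gamma,I/\gamma)$ has score $v$ at the origin. Its distance from $Q$ is $|v|/\gamma+O(1)$ as $|v|\to\infty$. A certificate must enclose both distances, and their quotient tends to $\kappa$.
\end{proof}

\begin{remark}[Other orders, including $W_1$]
Corollary~\ref{cor:main} is optimal up to the factor $3\sqrt3/2<2.6$. For general $q$, any one consistent target $\hat P$ gives a certificate of ratio $\kappa^2$ through \eqref{eq:ratio}. Such a target can be built from the data. The interpolation conditions for smooth strongly convex functions \cite{THG} are linear inequalities in the missing function values, and every solution has an explicit interpolant.
\end{remark}

\subsection{Numerical evaluation by stochastic gradient descent}

Take $\lambda\ge3L/2$ and rescale space so that $\lambda=1$. This leaves $c_\pm$ unchanged. Let $B\ge1$ bound all $|x_i-x_j|$ and all $|s_i|$ in these units. Arithmetic operations, comparisons, exponentials, and uniform or Gaussian draws have unit cost.

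To sample from $\rho_a$, choose $i$ with probability proportional to $\exp(a_i+|s_i|^2/2)$, draw $Y\sim\mathcal N(x_i+s_i,I)$, and accept if $Y\in C_i(a)$. This is the rejection scheme of Karp and Luby \cite{KL}. The acceptance probability is $\int\max_ie^{a_i+f_i}\big/\sum_i\int e^{a_i+f_i}\ge1/n$, so one draw has expected cost $O(n^2d)$.

As in stochastic semi-discrete transport \cite{GCPB}, one \emph{run} starts at $a^1=0$. For $t=1,\dots,T$ it draws $Y_t\sim\rho_{a^t}$, with cell index $I_t$, and sets
\[
a^{t+1}=a^t-T^{-1/2}(e_{I_t}-w),
\]
where $e_i$ is the $i$th coordinate vector. Let $\hat D^2$ be the average of $|Y_t-x_{I_t}|^2$ over all steps of $M$ independent runs.

\begin{theorem}[Certificate with explicit numerical error]\label{thm:alg}
Assume the hypotheses of Theorem~\ref{thm:upper}, and let $\varepsilon,\delta\in(0,1)$. There is an absolute constant $C$ such that, if
\[
T\ge(CnB^4\varepsilon^{-2})^4,\qquad M\ge Cn(d+B^2)^2\varepsilon^{-4}\delta^{-1},
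\]
then with probability at least $1-\delta$,
\[
c_-\hat D-2\varepsilon\le W_2(Q,P)\le c_+(\hat D+2\varepsilon).
\]
The expected cost is $O(MTn^2d)$. Moreover $W_2(Q,P)\ge1/(3n)$, so relative accuracy also has polynomial cost.
\end{theorem}

\begin{proof}
Write $W=W_2(Q,P)$ and $\bar D^2=\E\hat D^2=\frac1T\sum_t\E D(a^t)^2$. Put $G_t=(w(a^t)-w)\cdot(a^t-\beta)$.

By \eqref{eq:osl}, $\beta_j-\beta_i\ge s_i\cdot(x_j-x_i)-\frac L2|x_j-x_i|^2\ge-\frac32B^2$ for all $i,j$. Hence $|\beta|^2+2\le5nB^4$. Expanding $|a^{t+1}-\beta|^2$, using $|e_{I_t}-w|^2\le2$, and summing gives
\begin{equation}\label{eq:regret}
\E|a^{T+1}-\beta|^2+\frac2{\sqrt T}\sum_t\E G_t\le5nB^4 .
\end{equation}
Average \eqref{eq:lower} over the iterates. Since $1-m\ge1/3$, we obtain
\[
c_-^2\bar D^2\le W^2+15nB^4T^{-1/2},
\]
and therefore $c_-\bar D\le W+\varepsilon$.

For the other direction, bounding the maximum in $\Xi(\beta)$ by a sum gives $F(\beta)\le\frac d2\log2\pi+\log n+2B^2$. By convexity and \eqref{eq:coercive},
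\[
G_t\ge F(a^t)-F(\beta)\ge-\log n-2B^2 .
\]
Thus \eqref{eq:regret} implies $\E|a^{T+1}|^2\le CnB^4\sqrt T$. Let $\bar Q=\frac1T\sum_t\E Q_{a^t}$, with weights $\bar w$. The update rule gives $\bar w-w=-\E a^{T+1}/\sqrt T$. Consequently
\[
W_2(Q,\bar Q)^2\le B^2\sum_i|\bar w_i-w_i|\le CnB^4T^{-1/4}\le\varepsilon^2 .
\]
Convexity of $W_2^2$ and Theorem~\ref{thm:upper} give $W_2(\bar Q,P)\le c_+\bar D$. Hence $W\le c_+\bar D+\varepsilon$.

The law of an accepted pair $(I_t,Y_t)$ is at most $n$ times the proposal law, so $\E|Y_t-x_{I_t}|^4\le Cn(d+B^2)^2$. By Jensen's inequality this also bounds the variance of the average over one run. Chebyshev's inequality gives $|\hat D^2-\bar D^2|\le\varepsilon^2$, and thus $|\hat D-\bar D|\le\varepsilon$, with probability at least $1-\delta$. The enclosure follows because $c_-\le1\le c_+$.

Finally, \eqref{eq:osl} gives $\int_\R p(x+te_1)\,dt\ge p(x)\sqrt{2\pi/L}$. Integrating over the other coordinates shows that the first marginal of $P$ has density at most $(2\pi)^{-1/2}$. So at least half of the mass of $P$ is at distance at least $1/(2n)$ from all sample points, and $W\ge1/(3n)$.
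\end{proof}

\section{Application to the Classical Stein Discrepancy}\label{sec:stein}

By Theorem~\ref{thm:ratio}, the data determine $W_1$ up to a constant for strongly log-concave targets. We now show that $S$ loses part of this information. Put
\[
\omega(t)=t\,\frac{\log(1/t)}{\log\log(1/t)},
\]
which is increasing for small $t>0$.

\subsection{Every dimension $d\ge2$: an unavoidable loss}

\begin{theorem}[The classical discrepancy is not equivalent to $W_1$]\label{thm:loss}
Let $d\ge2$. Assume \eqref{eq:osl} and that $\log p$ is $C^3$ near some closed ball $U$. There are constants $C,c>0$, depending on $P$, such that for all large $n$ some sample $Q_n$ with at most $n$ points satisfies
\[
S(Q_n)\le Cn^{-1/d},\qquad W_1(Q_n,P)\ge c\,n^{-1/d}\frac{\log n}{\log\log n}.
\]
In particular, $S(Q_n)\to0$ and $W_1(Q_n,P)\ge c\,\omega(S(Q_n))$.
\end{theorem}

\begin{proof}
We perturb $p$ on $N$ scales. The contributions of the scales telescope against every Stein test function, but accumulate against one Lipschitz function.

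\emph{Step 1: the perturbation.}
Fix smooth $1$-periodic functions $\psi,\Psi,\chi,\sigma$ with the following properties, where intervals are taken modulo $1$:
\begin{itemize}
\item $\psi\ge0$ has mean one and support in $[-\frac18,\frac18]$, and $\Psi'=\psi-1$;
\item $0\le\chi\le1$, $\chi=1$ on $[-\frac18,\frac18]$, and $\chi$ has support in $[-\frac14,\frac14]$;
\item $\sigma'=1$ on $[-\frac14,\frac14]$.
\end{itemize}
Let $N$ be a large multiple of $3$ and let $\Lambda=N^2$. For $1\le j\le N$, set $\xi_j=e_1$, $e_2$ or $-e_1-e_2$ according as $j\equiv1$, $2$ or $0$ modulo $3$. Put $\theta_j(x)=\Lambda^j\xi_j\cdot x$. Starting from a smooth probability density $u_0$ supported in $U$, define
\[
u_j=u_{j-1}\psi(\theta_j),\qquad v_j=u_j-u_{j-1},\qquad \varphi=\sum_{3\mid j}\partial_1v_j .
\]
Then $\int\varphi=0$ and $\|\varphi\|_\infty\le(C\Lambda)^N\le N^{3N}$ for large $N$.

\emph{Step 2: oscillation estimates.}
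Let $\zeta_j=\xi_j/|\xi_j|^2$. For a compactly supported Lipschitz function $f$ and a smooth periodic function $\Phi$, integration by parts along $\zeta_j$ gives
\begin{equation}\label{eq:avg}
\Big|\int f\,\Phi'(\theta_j)\Big|\le\Lambda^{-j}\|\Phi\|_\infty\|\nabla f\|_1 .
\end{equation}
Put $\mu_j=\int u_j$ and $b_j=\Lambda^{-j}\|\nabla u_j\|_1$. By \eqref{eq:avg} and the product rule,
\[
|\mu_j-\mu_{j-1}|\le Cb_{j-1}/\Lambda,\qquad b_j\le Cb_{j-1}/\Lambda+C\mu_{j-1}.
\]
For large $N$, induction gives $b_j\le C$ and $\mu_j=1+O(1/N)$ for all $j\le N$. For Lipschitz $f$ we then have
\begin{align}
\Big|\int v_jf\Big|&\le\frac C\Lambda\Big(\sup_U|f|+\Lip(f|_U)\Big),\label{eq:osc1}\\
\Big|\int v_j\,\partial_\eta f\Big|&\le\frac C\Lambda\Lip(f)\qquad\text{if }\eta\perp\xi_j,\ |\eta|\le2.\label{eq:osc2}
\end{align}
The first bound is \eqref{eq:avg} applied to $u_{j-1}f$ and $\Psi$. For the second, let $z=\Lambda^{-j}\Psi(\theta_j)$ and $\zeta=\zeta_j$. Then $\partial_\zeta z=\psi(\theta_j)-1$ and $\partial_\eta z=0$, so
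\begin{align*}
\int v_j\partial_\eta f
&=\int u_{j-1}(\partial_\zeta z\,\partial_\eta f-\partial_\eta z\,\partial_\zeta f)\\
&=-\int z\,(\partial_\zeta u_{j-1}\,\partial_\eta f-\partial_\eta u_{j-1}\,\partial_\zeta f).
\end{align*}
This holds for smooth $f$, and for Lipschitz $f$ by mollification. It implies \eqref{eq:osc2} because $b_{j-1}\le C$.

\emph{Step 3: Stein test functions.}
Let $g\in\mathcal G$ and consider the bounded function $\Gamma=\partial_1\partial_2(g_1+g_2)$. If $3\nmid j$, one of $e_1,e_2$ is orthogonal to $\xi_j$, so $\int v_j\Gamma=O(1/\Lambda)$ by \eqref{eq:osc2}. If $3\mid j$, then $e_1-e_2$ and all $e_i$ with $i\ge3$ are orthogonal to $\xi_j$. Since
\[
\partial_1\dv g-\Gamma=(\partial_1-\partial_2)\partial_1g_1+\sum_{i\ge3}\partial_i\partial_1g_i,
\]
we get $\int v_j\,\partial_1\dv g=\int v_j\Gamma+O(1/\Lambda)$ for these $j$. Therefore
\[
-\int\varphi\,\dv g=\sum_{j=1}^N\int v_j\Gamma+O(N/\Lambda)=\int(u_N-u_0)\Gamma+O(1/N)=O(1).
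\]
The function $\partial_1(s\cdot g)$ is bounded and Lipschitz on $U$, uniformly in $g$. By \eqref{eq:osc1}, $\int\varphi\,s\cdot g=O(N/\Lambda)$. Thus
\begin{equation}\label{eq:small}
\sup_{g\in\mathcal G}\Big|\int\varphi\,(\dv g+s\cdot g)\Big|\le C .
\end{equation}

\emph{Step 4: a Lipschitz test function.}
Let $\chi_j=\prod_{i<j}\chi(\theta_i)$, with $\chi_1=1$, and define
\[
h=\sum_{j=1}^N\Lambda^{-j}\sigma(\theta_j)\chi_j .
\]
Since $\|\nabla\chi_j\|_\infty\le C\Lambda^{j-1}$, we have, uniformly on $\R^d$,
\begin{equation}\label{eq:gradh}
\nabla h=\sum_{j=1}^N\xi_j\,\sigma'(\theta_j)\chi_j+O(1/N).
\end{equation}
At a given point, let $J\le N$ be the last index with $\chi_J>0$. For $j<J$ we have $\chi(\theta_j)>0$, and hence $\sigma'(\theta_j)=1$. The numbers $\chi_j\in[0,1]$ are nonincreasing in $j$, and the partial sums of the $\xi_j$ have norm at most $\sqrt2$. Summation by parts bounds $\sum_{j<J}\xi_j\chi_j$, and only one further term is nonzero. So $\Lip(h)\le C$.

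Next integrate \eqref{eq:gradh} against $u_j$. On the support of $u_j$ we have $\sigma'(\theta_i)\chi_i=1$ for $i\le j$. For $i>j$, \eqref{eq:avg} gives $\int u_j\chi_i\,\sigma'(\theta_i)=O(1/\Lambda)$. Therefore
\[
\int u_j\,\partial_1h=\sum_{i\le j}\xi_i\cdot e_1+O(1/N).
\]
For $3\mid j$ this gives $\int v_j\partial_1h=-1+O(1/N)$, and so
\begin{equation}\label{eq:large}
\int\varphi h=\frac N3+O(1).
\end{equation}

\emph{Step 5: discretization.}
Put $\varepsilon=n^{-1/d}$, and let $N$ be the largest multiple of $3$ with $\varepsilon N^{3N}\le\min_Up$. Then $N\ge c\log n/\log\log n$, and $Q'=(p+\varepsilon\varphi)\,dx$ is a probability measure with $Q'\le2P$. By \eqref{eq:small} and \eqref{eq:large},
\[
S(Q')\le C\varepsilon,\qquad W_1(Q',P)\ge c\,\varepsilon N .
\]
Pierce's lemma \cite[Section~6]{GL} states that, for large $n$, a probability measure on $\R^d$ with finite third moment is within $W_2$ distance $Cn^{-1/d}$ of a measure on at most $n$ points. The constant depends only on $d$ and a bound on that moment. Let $Q_n$ be such a measure for $Q'$. For $g\in\mathcal G$, the values of $\dv g+s\cdot g$ at $x$ and $y$ differ by at most $C(1+|y|)|x-y|$. Cauchy--Schwarz gives $S(Q_n)\le C\varepsilon$, while $W_1(Q_n,P)\ge c\,\varepsilon N-C\varepsilon$.
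\end{proof}

\subsection{Planar case: a sharpened upper bound}

We now show that the double logarithm is not an artifact of the construction. Fix a Schwartz function $K$ on $\R^2$ whose Fourier transform is real and even, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. For a $1$-Lipschitz function $h$, put $h_r=h*r^{-2}K(\cdot/r)$. Then
\begin{equation}\label{eq:moll}
\|h-h_r\|_\infty\le Cr,\qquad\|\nabla h_r\|_\infty\le C,\qquad\|\nabla^2h_r\|_\infty\le C/r .
\end{equation}
We write $\xi^\perp=(-\xi_2,\xi_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. All constants in this subsection are absolute. The first lemma shows that any single probe of the second derivative can be kept bounded across a whole frequency band.

\begin{lemma}[One band and one probe]\label{lem:band}
There is an integer $C_0\ge1$ with the following property. Let $R\ge2$, let $h$ be $1$-Lipschitz, and put $b=h_{1/R}-h_1$ and $g^0=\nabla\Delta^{-1}b$. Then $\|\nabla^jg^0\|_\infty\le R^{C_0}$ for $0\le j\le3$. For each $A\in\R^{2\times2\times2}$ there is a smooth real function $\psi_A$ with $\|\nabla^j\psi_A\|_\infty\le R^{C_0}$ for $0\le j\le4$ and
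\[
\|A\cdot\nabla^2(g^0+\nabla^\perp\psi_A)\|_\infty\le C|A| .
\]
\end{lemma}

\begin{proof}
The map $h\mapsto b$ is a Fourier multiplier supported in $1\le|\xi|\le2R$. We use two facts.
\begin{itemize}
\item[(i)] Suppose a smooth symbol is supported in this annulus and has derivatives of order at most four bounded by $R^{O(1)}$. Its kernel has integral zero and is bounded by $R^{O(1)}(1+|x|)^{-4}$. It therefore maps $h$ to a function bounded by $R^{O(1)}$.
\item[(ii)] If $\pi$ is a homogeneous polynomial with coefficients of modulus at most one, then $\|\pi(\partial)\Delta^{-1}b\|_\infty$ is at most $C$ for degree two and at most $C\log R$ for degree three. Indeed, rescaling the argument in (i) bounds the dyadic piece at frequency $2^k$ by $C2^{-k}$ and by $C$, respectively.
\end{itemize}
The bounds on $g^0$ follow from (i).

We may assume $|A|=1$. Write $A\cdot\nabla^2g=V_1(\partial)g_1+V_2(\partial)g_2$ with real quadratic forms $V=(V_1,V_2)$. Define the cubics $\pi_1(\xi)=V(\xi)\cdot\xi$ and $\pi_2(\xi)=V(\xi)\cdot\xi^\perp$. Then
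\begin{equation}\label{eq:probe}
A\cdot\nabla^2(g^0+\nabla^\perp\psi)=\pi_1(\partial)\Delta^{-1}b+\pi_2(\partial)\psi .
\end{equation}

Suppose first that all coefficients of $\pi_2$ have modulus at most $1/R$. The kernel of the linear map $V\mapsto\pi_2$ consists of the forms $\ell(\xi)\xi$ with $\ell$ linear. Hence $V=\ell(\xi)\xi+V'$, where the coefficients of $\ell$ are $O(1)$ and those of $V'$ are $O(1/R)$. By (ii),
\[
\pi_1(\partial)\Delta^{-1}b=\ell(\partial)b+O(R^{-1}\log R),
\]
which is bounded by \eqref{eq:moll}. Take $\psi_A=0$.

Otherwise factor $\pi_2$ over $\mathbb C$. A suitable phase makes the real and imaginary parts of a complex vector orthogonal, with the real part at least as long. Thus
\[
\pi_2(\xi)=c_0\prod_{j=1}^3(\eta_j\cdot\xi+\mathrm i\,t_j\,\eta_j^\perp\cdot\xi),
\]
with real unit vectors $\eta_j$, numbers $t_j\in[-1,1]$, and $|c_0|\ge c/R$. Fix an even real $\vartheta\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and let $\Theta_j$ be the multiplier with symbol $\vartheta(\eta_j\cdot\xi)$. Both $\Theta_j$ and $\partial_{\eta_j}\Theta_j$ are convolutions along a line with fixed integrable functions, so they are bounded on $L^\infty$. Put $\Pi=\prod_j(I-\Theta_j)$ and
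\[
\psi_A=-\pi_2(\partial)^{-1}\,\Pi\,\pi_1(\partial)\Delta^{-1}b .
\]
On the support of the symbol of $\Pi$ we have $|\pi_2|\ge c/R$. So (i) gives the required bounds on $\psi_A$ and its derivatives. The full symbol is real and even, so $\psi_A$ is real.

The right side of \eqref{eq:probe} now equals $(I-\Pi)\pi_1(\partial)\Delta^{-1}b$. Since $I-\Pi=\sum_j\Theta_j\prod_{i<j}(I-\Theta_i)$, it suffices to bound each $\Theta_j\pi_1(\partial)\Delta^{-1}b$. Let $v=\eta_j^\perp$. The cubic $\pi_1(\xi)-\pi_1(v)(v\cdot\xi)|\xi|^2$ vanishes on the line $\R v$. It therefore equals $(\eta_j\cdot\xi)\pi_3(\xi)$ for a quadratic form $\pi_3$ with bounded coefficients. Hence
\[
\Theta_j\pi_1(\partial)\Delta^{-1}b=\pi_1(v)\,\Theta_j\partial_vb+(\partial_{\eta_j}\Theta_j)\,\pi_3(\partial)\Delta^{-1}b .
\]
Both terms are bounded, by \eqref{eq:moll} and (ii).
\end{proof}

\begin{lemma}[Many bands]\label{lem:bands}
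There is a constant $C_1$ with the following property. For $R\ge2$, $0<r\le1$, an integer $M\ge1$ and a $1$-Lipschitz $h$, there is a smooth field $g$ with $\dv g=h_{rR^{-M}}-h_r$ and
\[
\|g\|_\infty,\ \|\nabla g\|_\infty\le rR^{C_1},\qquad\|\nabla^2g\|_\infty\le CM+R^{C_1}\sqrt M .
\]
\end{lemma}

\begin{proof}
Let $r_k=rR^{-k}$. We construct fields $g^{(k)}$, $0\le k<M$, in order, such that
\begin{equation}\label{eq:ind}
\dv g^{(k)}=h_{r_{k+1}}-h_{r_k},\qquad\|\nabla^jg^{(k)}\|_\infty\le r_k^{2-j}R^{C_2}\quad(0\le j\le3).
\end{equation}
The integer $C_2$ is fixed below and depends only on $C_0$. Put $J=2C_0+C_2$, and let $G_k$ be the sum of $\nabla^2g^{(i)}$ over those $i<k$ with $i\equiv k\pmod J$.

To construct $g^{(k)}$, rescale $h$ to $h(r_k\,\cdot)/r_k$ and each field $g$ to $g(r_k\,\cdot)/r_k^2$. This makes $r_k=1$ and preserves the size of the second derivatives of the fields. By \eqref{eq:ind}, $\|\nabla G_k\|_\infty\le2R^{C_2-J}$ in these units.

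Dilate a fixed smooth nonnegative lattice partition of unity by $R^{C_0}$ to obtain $(\phi_\nu)$. Let $A_\nu$ be the value of $G_k$ at a point in the support of $\phi_\nu$. With the notation of Lemma~\ref{lem:band}, define
\[
g^{(k)}=g^0+\nabla^\perp\sum_\nu\phi_\nu\psi_{A_\nu}.
\]
This field has the required divergence. Its derivatives of order at most three are bounded by $CR^{C_0}$, whatever the tensors $A_\nu$ are. This fixes $C_2$ and proves \eqref{eq:ind}. Each derivative falling on $\phi_\nu$ gains a factor $R^{-C_0}$, so
\[
\nabla^2g^{(k)}=\sum_\nu\phi_\nu\nabla^2(g^0+\nabla^\perp\psi_{A_\nu})+O(1).
\]
On the support of $\phi_\nu$ we have $|G_k-A_\nu|\le CR^{C_0+C_2-J}=CR^{-C_0}$. Lemma~\ref{lem:band} therefore gives $G_k\cdot\nabla^2g^{(k)}\le C_3(|G_k|+1)$ pointwise, with an absolute constant $C_3\ge2$. It follows that
\[
|G_{k+J}|^2=|G_k+\nabla^2g^{(k)}|^2\le(|G_k|+C_3)^2+R^{2C_2}.
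\]
By induction, the sum of the first $i$ tensors $\nabla^2g^{(k)}$ in a residue class has norm at most $C_3i+R^{C_2}\sqrt i$. There are $J$ classes, so $g=\sum_kg^{(k)}$ satisfies the bound on $\nabla^2g$. The other two bounds follow by summing \eqref{eq:ind}.
\end{proof}

\begin{theorem}[Exact rate in the plane]\label{thm:plane}
Let $P$ be the standard Gaussian on $\R^2$. For all sufficiently small $t>0$,
\[
c\,\omega(t)\le\sup\{W_1(Q,P):Q\text{ a finite sample},\ S(Q)\le t\}\le C\omega(t).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:loss} with $n$ of order $t^{-2}$. For the upper bound, let $S(Q)\le t$ and $\nu=Q-P$, and let $h$ be $1$-Lipschitz. Choose
\[
\tau=\log(1/t),\qquad r=\tau^{-3/4},\qquad R=\tau^{1/(8C_1)},\qquad M=\lceil\tau/\log R\rceil .
\]
For small $t$ we have $R\ge2$ and $rR^{-M}\le t$, and $M$ has order $\tau/\log\tau$. The field from Lemma~\ref{lem:bands} satisfies $\|g\|_\infty,\|\nabla g\|_\infty\le\tau^{-5/8}$ and $\|\nabla^2g\|_\infty\le CM$. Decompose
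\[
h=(h-h_{rR^{-M}})+(\dv g-x\cdot g)+h_r+x\cdot g .
\]
Against $\nu$, the first term integrates to at most $Ct$ by \eqref{eq:moll}. The second integrates to at most $CMt$, because $g/(CM)\in\mathcal G$.

For the third term use the standard solution of the Gaussian Stein equation,
\[
\tilde g(x)=-\int_0^\infty e^{-u}\,\E\nabla h_r\big(e^{-u}x+\sqrt{1-e^{-2u}}\,Z\big)\,du,\qquad Z\sim P,
\]
which satisfies $\dv\tilde g-x\cdot\tilde g=h_r-\int h_r\,dP$. By \eqref{eq:moll}, $\tilde g$ and $\nabla\tilde g$ are bounded by $C/r$. One Gaussian integration by parts gives
\[
\|\nabla^2\tilde g\|_\infty\le C\|\nabla^2h_r\|_\infty\int_0^\infty\frac{e^{-3u}}{\sqrt{1-e^{-2u}}}\,du\le\frac Cr .
\]
Hence $\int h_r\,d\nu\le Ct/r\le CMt$.

For the last term, let $(X,Z)$ be a $W_1$-optimal coupling of $Q$ and $P$. Then
\[
|X\cdot g(X)-Z\cdot g(Z)|\le\tau^{-5/8}\big(|X-Z|+|Z|\min\{|X-Z|,2\}\big).
\]
The event $|Z|>2\sqrt\tau$ has probability $e^{-2\tau}=t^2$. Splitting on this event and using Cauchy--Schwarz gives, for small $t$,
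\[
\int x\cdot g\,d\nu\le\tau^{-5/8}(1+2\sqrt\tau)\,W_1(Q,P)+Ct\le\tfrac12W_1(Q,P)+Ct .
\]
Taking the supremum over $h$ yields $W_1(Q,P)\le CMt\le C\omega(t)$.
\end{proof}

\begin{remark}[Graph discrepancies]
By the equivalences proved in \cite{GM15}, Theorems~\ref{thm:loss} and~\ref{thm:plane} also hold for the complete-graph Stein discrepancy and for spanner discrepancies of fixed stretch.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Gaussian targets}
For a Gaussian target, $m$ and $L$ are the extreme eigenvalues of the precision matrix. If $P=\mathcal N(0,I)$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
D\le W_2(Q,P)\le\lambda D\qquad(\lambda>1),
\]
so the enclosure becomes exact as $\lambda\downarrow1$. For $Q=\delta_x$ the surrogate is $\mathcal N(x-x/\lambda,I/\lambda)$. Then $D^2=|x|^2/\lambda^2+d/\lambda$, while $W_2(Q,P)^2=|x|^2+d$. Letting $|x|\to\infty$ shows that the upper constant is sharp.

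\subsection{Bayesian logistic regression}
With design matrix $X$ and prior $\mathcal N(0,\sigma^2I)$, condition \eqref{eq:osl} holds with $m=\sigma^{-2}$ and $L=\sigma^{-2}+\|X\|_{\rm op}^2/4$. Every constant in Corollary~\ref{cor:main} is then explicit. Evaluating the certificate requires no likelihood computations beyond the scores at the sample points.

\section{Discussion and Conclusion}\label{sec:end}

The scores at the points of a sample determine its Wasserstein error up to a dimension-free factor, and for strongly log-concave targets the best factor is the condition number. The estimator $D$ attains this factor up to an absolute constant. The classical Stein discrepancy uses the same data but can lose an unbounded factor in every dimension $d\ge2$. For the planar Gaussian the worst loss has order exactly $\log(1/S)/\log\log(1/S)$.

\subsection*{Limitations and admissible targets}

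For $d\ge3$, Theorem~\ref{thm:loss} and the upper bound of \cite{GDVM} still differ by a factor $\log\log(1/S)$. Lemma~\ref{lem:band} relies on the factorization of binary cubics and does not extend directly. The optimality of $\kappa$ is a worst-case statement, and a smaller ratio may be possible for accurate samples.

The certificate requires valid values of $m$ and $L$, and its upper half requires $\alpha$, which can be very small for multimodal targets. Its constants have no explicit dependence on $d$, but the Wasserstein error of an $n$-point sample itself cannot decay faster than $n^{-1/d}$. Finally, the cost in Theorem~\ref{thm:alg} is polynomial in the numerical size $B$ of the data, its exponents are large, and we have not tested the method numerically.

\end{document}
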